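# Counting Threshold Equilibria in Observable Queues with Dynamic Service Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number and arrangement of threshold joining equilibria in an observable single server Markovian queue with nondecreasing service rates and identical, risk neutral customers. We prove that the delay of the last admitted customer is convex in the joining threshold between any two successive changes of speed. Hence, if the server has $k$ speeds, the pure threshold equilibria form at most $2k-1$ blocks of consecutive integers, and this bound is attained for every $k$. For two speeds $\mu_l<\mu_h$ and arrival rate $\lambda$, all fixed, we maximize the number of pure threshold equilibria over the service reward and let the switching level $T$ grow. The maximum is bounded when $\lambda\notin[\mu_l,\mu_h]$. It has order $T^{1/2}$ when $\lambda=\mu_l$, order $T$ when $\mu_l<\lambda<\mu_h$, and order $T^{1/4}$ when $\lambda=\mu_h$. In these three cases we obtain the leading constant.

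## 1 Introduction

Many service facilities work faster when their queue is long. A waiting customer then benefits from those who line up behind her, since they keep the server in a fast mode. If customers see the queue and are free to balk, the longest queue that one of them accepts depends on the longest queue that the others accept. Several joining thresholds may therefore be equilibria of the same system.

In this paper we ask how many such thresholds there can be, and how they are arranged. Both answers come from the *marginal delay*, which is the expected sojourn time of a customer who takes the last place that the threshold allows.

The arrangement is limited by the number of speeds. With $k$ speeds, the pure threshold equilibria form at most $2k-1$ blocks of consecutive integers, and this cannot be improved.

Their number depends on the load. Suppose that the server switches from $\mu_l$ to $\mu_h$ when more than $T$ customers are present. Let $\nu(T)$ be the largest number of pure threshold equilibria that any service reward produces. For fixed rates and $T\to\infty$ we find five regimes.

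| Arrival rate | Behavior of $\nu(T)$ |
|---|---|
| $\lambda<\mu_l$ | bounded |
| $\lambda=\mu_l$ | $\sim(1-\mu_l/\mu_h)\sqrt{\pi T}$ |
| $\mu_l<\lambda<\mu_h$ | $\sim(\mu_h/\lambda-1)T$ |
| $\lambda=\mu_h$ | $\sim\kappa T^{1/4}$, with an absolute constant $\kappa\approx2.28$ |
| $\lambda>\mu_h$ | bounded |

Strategic joining in observable queues goes back to Naor (1969), where the equilibrium threshold is unique apart from ties. Hassin and Haviv (2003) and Hassin (2016) survey the field. Hassin and Haviv (1997) compute all threshold equilibria of a queue in which priority can be purchased. They find multiple pure equilibria with mixed ones between them, and our treatment of mixed strategies follows their picture.

For the two-speed queue, Adan and D'Auria (2016) study the sojourn time without balking. Dimitrakopoulos and Burnetas (2016) prove that the unobservable joining game has at most three equilibria. Guo and Zhang (2013) also find multiple equilibria under congestion-based staffing.

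The closest work is Burnetas and Dimitrakopoulos (2017), whose model and equilibrium conditions we use. They confine the pure threshold equilibria to a finite range and show that, with two speeds, at most two lie at or below $T$. For thresholds above $T$ they give a finite search procedure. In their experiments these equilibria occupy one or two intervals, and the marginal delay rises, falls and rises again.

Our contribution is to prove the observed bound of two intervals, to extend it sharply to any number of speeds, and to count the equilibria asymptotically for two speeds. In particular, the three equilibria of the unobservable two-speed model have three blocks as their observable counterpart, but a block can have length proportional to $T$.

Section 2 describes the model, and Section 3 establishes the convexity property. Sections 4 and 5 treat pure and mixed threshold strategies. Section 6 derives the five regimes, and Section 7 compares the results with the earlier experiments. Section 8 concludes.

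## 2 Model Description

Potential customers arrive at a FCFS single server queue according to a Poisson process with rate $\lambda>0$. When $n$ customers are present, departures occur at rate $\mu_n=\mu(n)$, where $0<\mu_1\le\mu_2\le\cdots\le M<\infty$. An arriving customer knows these rates, observes $n$, and either balks or joins without the option to renege. Service is worth $R\ge0$, and the waiting cost is normalized to one per unit time.

Let $N\ge0$ be an integer and $p\in[0,1]$. Under the threshold strategy $N+p$, a customer joins if she finds fewer than $N$ customers, joins with probability $p$ if she finds $N$, and otherwise balks. The strategy is *mixed* if $0<p<1$, and *pure* otherwise. It is an equilibrium if it is a best response to itself in every recurrent state. Only equilibria of threshold type are counted in this paper.

Let $\lambda_m$ be the joining rate in state $m$. Let $f(i,m)$ be the expected time until $i$ departures have occurred, starting with $m\ge i$ customers. Then $f(0,m)=0$ and

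$$
(\lambda_m+\mu_m)f(i,m)=1+\lambda_m f(i,m+1)+\mu_m f(i-1,m-1). \tag{1}
$$

The marginal delay is $g(N)=f(N,N)$, computed under the pure threshold $N$. It depends only on $\lambda,\mu_1,\dots,\mu_N$. Also $g(0)=0$ and $g(N)\ge N/\mu_N$ for $N\geq1$, so $g(N)\to\infty$.

We write $w_N(p)$ for $f(N+1,N+1)$ under the threshold $N+p$. Nobody joins in state $N+1$, and therefore

$$
w_N(0)=g(N)+\frac1{\mu_{N+1}},\qquad w_N(1)=g(N+1).
$$

We use two results of Burnetas and Dimitrakopoulos (2017, condition (28) and Theorem 2). The pure threshold $N$ is an equilibrium if and only if

$$
g(N)\le R\le g(N)+\frac1{\mu_{N+1}}, \tag{2}
$$

the case $N=0$ being immediate. The mixed threshold $N+p$ is an equilibrium if and only if $w_N(p)=R$.

Let $\mathcal E(R)$ be the finite set of integers $N\ge0$ that satisfy (2). A *block* is a maximal set of consecutive integers in $\mathcal E(R)$.

## 3 Equilibrium Analysis

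In this section we determine how the marginal delay changes with the threshold.

Start with $N\ge1$ customers under the pure threshold $N$. Let $X_j^N$ be the number present just before departure $j+1$, so that $X_0^N=N$. Put $t_N(j)=P(X_j^N=N)$.

Under any strategy, the probability that the next departure occurs from state $n$ equals $\mu_n$ times the expected time spent in $n$ before that departure. Thus, from a nonempty system, the mean time to the next departure is $E[1/\mu(X)]$, where $X$ is the state from which it occurs. In particular,

$$
g(N)=\sum_{j=0}^{N-1}E\left[\frac1{\mu(X_j^N)}\right]. \tag{3}
$$

We first collect three comparisons.

**Lemma 1.** *For $0\le j\le N-1$, the following hold.*

*i. $X_j^N$ is stochastically no larger than $X_{j+1}^{N+1}$.*

*ii. $t_{N+1}(j)\le t_N(j)$.*

*iii. $P(X_j^N\le N-i)\le\prod_{n=1}^{i}(\mu_{N-n}/\lambda)$ for $1\le i\le N-1$.*

**Proof.** With independent uniform variables $U_{j,n}$, the chain can be generated by

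$$
X_{j+1}=\min\Big\{n\ge\max(X_j-1,1):\ n=N\ \text{ or }\ U_{j,n}\le\frac{\mu_n}{\lambda+\mu_n}\Big\}.
$$

The right side is nondecreasing in $X_j$ and $N$, and nonincreasing in the service rates. Statement i follows because $X_1^{N+1}\ge N=X_0^N$. Up to index $N-1$, the chain $X^{N+1}-1$ obeys the recursion with threshold $N$ and the larger rates $\mu_{n+1}$, which gives ii.

For iii, the chain starts in its largest state, so it dominates its stationary version. If $\pi$ is the stationary law of the birth-and-death process, the stationary law just before departures is $\alpha_n\propto\pi_n\mu_n=\lambda\pi_{n-1}$. Hence $\alpha_n/\alpha_{n+1}=\mu_n/\lambda$, and for $m\le N-i$,

$$
\alpha_m\le\alpha_{m+i}\prod_{n=1}^i\frac{\mu_{N-n}}{\lambda}.
$$

Summing over $m$ proves the bound. ∎

Raising the threshold by one gives the marginal customer one more service to wait for, but it also admits more customers behind her. The next lemma separates the two effects by the standard perturbation argument for Markov chains.

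**Lemma 2.** *Let $N\ge0$.*

*i. The function $w_N$ is continuous. It is constant if $\mu_{N+1}=\mu_1$, and strictly decreasing otherwise.*

*ii. We have $g(N+1)-g(N)=1/\mu_{N+1}-I(N)$, where $I(0)=0$ and, for $N\ge1$,*

$$
I(N)=\frac{\lambda}{\mu_N}\sum_{j=0}^{N-1}t_N(j)\,E\left[\frac1{\mu(X^{N+1}_{N-j})}-\frac1{\mu_{N+1}}\right]\ge0. \tag{4}
$$

**Proof.** The case $N=0$ is clear. For $N\ge1$, let $f_p$ solve (1) under the threshold $N+p$. Then $w_N(p)=1/\mu_{N+1}+f_p(N,N)$, which is continuous in $p$.

For $p<p'$, the difference $f_p-f_{p'}$ solves the equations for $f_p$ with the constant $1$ replaced by

$$
\lambda(p'-p)\,[f_{p'}(i,N)-f_{p'}(i,N+1)]\,\mathbf 1_{\{m=N\}}.
$$

Let $\tau_p(i)$ be the expected time spent in $(i,N)$, starting from $(N,N)$ under $N+p$. It follows that

$$
w_N(p)-w_N(p')=\lambda(p'-p)\sum_{i=1}^N\tau_p(i)\,[f_{p'}(i,N)-f_{p'}(i,N+1)].
$$

Since $f_{p'}(i,N+1)=1/\mu_{N+1}+f_{p'}(i-1,N)$, the bracket equals $E[1/\mu(Y_i)]-1/\mu_{N+1}$. Here $Y_i$ is the state just before the $i$th departure, starting from $N$ under $N+p'$.

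All brackets are nonnegative, and they vanish if $\mu_1=\mu_{N+1}$. Otherwise the term $i=N$ is positive, because $P(Y_N=1)>0$. This proves i.

For $p=0$ and $p'=1$ we have $\tau_0(i)=t_N(N-i)/\mu_N$, and $Y_i$ has the law of $X_i^{N+1}$. This proves ii. ∎

**Proposition 1.** *If $\mu_{N+1}=\mu_{N+2}$, then $g(N+2)-2g(N+1)+g(N)\ge0$.*

**Proof.** We must show that $I(N+1)\le I(N)$. The term $j=N$ of $I(N+1)$ vanishes, since $X_1^{N+2}\in\{N+1,N+2\}$. For $0\le j\le N-1$, monotonicity of the rates and Lemma 1 give

$$
\frac{t_{N+1}(j)}{\mu_{N+1}}\le\frac{t_N(j)}{\mu_N},
\qquad
E\left[\frac1{\mu(X^{N+2}_{N+1-j})}\right]\le E\left[\frac1{\mu(X^{N+1}_{N-j})}\right].
$$

In (4) the same number $1/\mu_{N+1}=1/\mu_{N+2}$ is subtracted from both expectations, and the results are nonnegative. The inequality therefore holds term by term. ∎

## 4 Pure threshold strategies

A *$k$-speed policy* consists of speeds $0<v_1<\dots<v_k$ and levels $0=T_0<T_1<\dots<T_k=\infty$, with $\mu_n=v_j$ for $T_{j-1}<n\le T_j$.

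We will use the following observation. If $N_1<N_2$ and $g(N_1)\le R<g(N_2)$, then there is a pure equilibrium in $[N_1,N_2)$. Indeed, by Lemma 2, the largest $N$ in this range with $g(N)\le R$ satisfies $R<g(N+1)\le g(N)+1/\mu_{N+1}$.

**Theorem 1.** *Let $k\ge1$.*

*i. For every $k$-speed policy and all $\lambda$ and $R$, the set $\mathcal E(R)$ has at least one and at most $2k-1$ blocks.*

*ii. For some $k$-speed policy and some $\lambda$ and $R$, it has exactly $2k-1$ blocks.*

**Proof.** *i.* Existence follows from the observation above. For $T_{j-1}\le N<T_j$, condition (2) reads $g(N)\in[R-1/v_j,R]$. By Proposition 1, $g$ is convex on this range, so the solutions form at most two intervals of integers. For $j=1$ they form at most one, because $g(N)=N/v_1$ there.

*ii.* Let $k\ge2$ and set

$$
\lambda=16^k,\qquad R=8\lambda,\qquad v_1=1,\qquad T_j=4^jR\quad(1\le j<k).
$$

We choose successively $v_{j+1}\in[4^j,2\cdot4^j]$ so that $g(T_j+1)=R$. Speeds in these ranges satisfy

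$$
v_j\le\frac{4^j}2\le\frac{v_{j+1}}2,\qquad v_jv_{j+1}\le\frac{\lambda}{16}.
$$

For $v_{j+1}=4^j$ we have $g(T_j+1)\ge(T_j+1)/4^j>R$. For $v_{j+1}=2\cdot4^j$, equation (3) and Lemma 1(iii) give

$$
g(T_j+1)\le(T_j+1)\Big(\frac1{v_{j+1}}+\frac{v_j}\lambda\Big)\le\frac{17}{32}(R+1)<R.
$$

The required speed exists by continuity, and later choices do not change $g(T_j+1)$. Thus $T_j+1$ is an equilibrium.

We next show that its two neighbors are not. First, $g(T_j)\ge T_j/v_j\ge2R$.

Second, under the threshold $T_j+1$, each departure after the first occurs from a state at most $T_j$ with probability at least $v_j/(\lambda+v_j)$. By (3),

$$
R\ge\frac{T_j+1}{v_{j+1}}+T_j\,\frac{1-v_j/v_{j+1}}{\lambda+v_j}\ge\frac{T_j+1}{v_{j+1}}+\frac{T_j}{4\lambda}.
$$

On the other hand, Lemma 1(iii) with $i=2$ gives

$$
g(T_j+2)\le(T_j+2)\Big(\frac1{v_{j+1}}+\frac{v_jv_{j+1}}{\lambda^2}\Big)\le\frac{T_j+2}{v_{j+1}}+\frac{T_j}{8\lambda}.
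$$

Hence $g(T_j+2)+1/v_{j+1}\le R+2/v_{j+1}-4^j<R$, and (2) fails at $T_j+2$.

We have found $k-1$ blocks of the form $\{T_j+1\}$. The observation supplies further equilibria in $[0,T_1)$ and in each of the $k-1$ ranges $(T_j+2,T_{j+1})$. This makes $2k-1$ blocks. ∎

## 5 Mixed threshold strategies

Burnetas and Dimitrakopoulos (2017) observed numerically that the delay decreases between integer thresholds above the switching level. Lemma 2(i) proves this. It also reduces the counting of mixed equilibria to that of pure ones, apart from ties.

**Proposition 2.** *Suppose that $R$ differs from $g(N)$ and from $g(N)+1/\mu_{N+1}$ for every $N\ge0$. Then, in increasing order, pure and mixed threshold equilibria alternate, and the first and last are pure. Their total number is $2|\mathcal E(R)|-1$.*

**Proof.** The sequence $g(0),w_0(0),g(1),w_1(0),\dots$ starts below $R$, never equals $R$, and tends to infinity.

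Each step from $g(N)$ to $w_N(0)$ is upward, and it crosses $R$ exactly when $N\in\mathcal E(R)$. Each step from $w_N(0)$ to $g(N+1)$ is downward or constant. By Lemma 2(i), it yields one mixed equilibrium if it crosses $R$, and none otherwise. Upward and downward crossings alternate, and the first and last are upward. ∎

## 6 Threshold service rate policy

We now let $\mu_n=\mu_l$ for $n\le T$ and $\mu_n=\mu_h>\mu_l$ for $n>T$, where $T\ge1$. The three rates are fixed. Positive constants $c,C$ do not depend on $T$ or on the joining threshold, and may change from line to line. Put

$$
\rho=\frac{\lambda}{\mu_h},\qquad d=\frac1{\mu_l}-\frac1{\mu_h},\qquad \nu(T)=\sup_{R\ge0}|\mathcal E(R)|.
$$

At most two equilibria lie below $T$, since $g(N)=N/\mu_l$ there. For the others, write $N=T+K$ with $K\geq0$, and let

$$
h(K)=\mu_h\,g(T+K),\qquad s(K)=h(K+1)-h(K).
$$

By (2), $\nu(T)$ differs by at most two from the largest number of indices $K$ for which $h(K)$ lies in one closed interval of unit length.

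Proposition 1 shows that $s$ is nondecreasing. This gives the following *slope bound*. For any $\epsilon>0$, the indices with $s(K)\ge\epsilon$ contribute at most $1+1/\epsilon$ to such a count, and so do those with $s(K)\le-\epsilon$.

We first derive an exact expression for $h$. Let

$$
\omega(z)=\frac{2\lambda}{\lambda+\mu_l+\sqrt{(\lambda+\mu_l)^2-4\lambda\mu_lz}},
$$

which solves $(\lambda+\mu_l)\omega=\lambda+\mu_lz\omega^2$. For $\lambda\ge\mu_l$ it is a probability generating function. For $\lambda>\mu_l$ its radius of convergence exceeds one, and its mean is $a=\mu_l/(\lambda-\mu_l)$.

Define polynomials by $P_0=P_1=1$ and $P_{i+1}=(1+\rho)P_i-\rho zP_{i-1}$. As usual, $[z^n]$ extracts the coefficient of $z^n$.

**Lemma 3.** *For $K\ge1$,*

$$
h(K)=T+K+\mu_hd\,[z^{T-1}]F_K(z),\qquad F_K(z)=\frac{1-\omega}{(1-z)^2\,(P_K-z\omega P_{K-1})}, \tag{5}
$$

*and $F_K$ is analytic in the open unit disc.*

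**Proof.** Extend the process to all integers $m\le N$, with rates $\lambda$ and $\mu_l$ in the states $m\le0$. This defines $f(i,m)$ for all $i\geq0$ and leaves it unchanged for $i\le m$. For $0<z<1$, put

$$
u_m=\sum_{i\ge1}\Big(f(i,m)-\frac i{\mu_h}\Big)z^i.
$$

The coefficient of $z^i$ lies in $[0,id]$, so $u_m$ is bounded in $m$. Equation (1) gives $u_N=zu_{N-1}$ and, for $m<N$,

$$
(\lambda+\mu_m)u_m=\Big(1-\frac{\mu_m}{\mu_h}\Big)\frac z{1-z}+\lambda u_{m+1}+\mu_mzu_{m-1}.
$$

The equations with $m>T$ yield $u_{N-i}=z^{-i}P_iu_N$ for $0\le i\le K$.

The equations with $m\le T$ have the constant solution $u^*=dz/(1-z)^2$. Their homogeneous solutions are spanned by $\omega^{-m}$ and $\tilde\omega^{-m}$, where $\omega\in(0,1)$ and $\tilde\omega>1$ are the two roots of the quadratic above. Boundedness as $m\to-\infty$ therefore gives $u_T-u^*=\omega(u_{T+1}-u^*)$.

Combining the two relations, we get $u_N=dz^{K+1}F_K(z)$. The series $u_N$ converges in the unit disc, and $F_K$ is analytic at $0$ because $P_K(0)\ne0$. This proves analyticity, and taking the coefficient of $z^N$ proves (5). ∎

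To state the result, let $x_*$ be the unique positive solution of

$$
\sum_{n=1,3,5,\dots}n\operatorname{erfc}(nx/2)=\frac12.
$$

The solution is unique because the left side decreases strictly from $\infty$ to $0$. Set

$$
\gamma=\frac2{\sqrt\pi}\sum_{n=1,3,5,\dots}n^2e^{-n^2x_*^2/4},\qquad \kappa=\sqrt{8/\gamma}.
$$

Numerically, $x_*\approx1.095$ and $\kappa\approx2.28$.

**Theorem 2.** *Fix $\lambda$ and $\mu_l<\mu_h$, and let $T\to\infty$.*

*i. If $\lambda<\mu_l$ or $\lambda>\mu_h$, then $\nu(T)$ is bounded.*

*ii. If $\mu_l<\lambda<\mu_h$, then $\nu(T)\sim(\mu_h/\lambda-1)T$. Moreover, let*

$$
R_T=\frac1\lambda\Big(T+\frac{2\lambda}{\mu_h-\lambda}-\frac{\mu_l}{\lambda-\mu_l}\Big).
$$

*For fixed $r\in(0,1/\mu_h)$ and $\epsilon>0$, and all large $T$, every integer in $[(1+\epsilon)T,(\mu_h/\lambda-\epsilon)T]$ belongs to $\mathcal E(R_T+r)$.*

*iii. If $\lambda=\mu_l$, then $\nu(T)\sim(1-\mu_l/\mu_h)\sqrt{\pi T}$.*

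*iv. If $\lambda=\mu_h$, then $\nu(T)\sim\kappa T^{1/4}$.*

**Proof.** *i.* For $K\ge1$, Lemma 2 gives

$$
1-s(K)=\lambda d\sum_{j=0}^{N-1}t_N(j)\,P(X^{N+1}_{N-j}\le T). \tag{6}
$$

Suppose first that $\lambda<\mu_l$. The sum $\sum_{j<N}t_N(j)$ is at most the expected number of departures from state $N$ until the system empties. By the gambler's ruin formula, that number is

$$
\sum_{i=0}^{N-1}\prod_{n=1}^i\frac\lambda{\mu_{N-n}}\le\frac1{1-\rho}+\frac{\lambda\rho^{K-1}}{\mu_l-\lambda}.
$$

Now $\lambda d/(1-\rho)=(\lambda/\mu_l-\rho)/(1-\rho)<1$. Hence $s(K)\ge c$ for all $K\ge C$, and the slope bound applies.

Suppose next that $\lambda>\mu_h$, and let $L(N)=\sum_{j<N}P(X_j^N\le T)$. Lemma 1(iii) gives $t_N(j)\ge1-1/\rho$ and $L(N)\le N\rho^{-K}$. By (6),

$$
(1-1/\rho)\,\lambda d\,L(N+1)\le1-s(K)\le\lambda d\,L(N+1).
$$

For a lower bound on $L$, consider $\phi(n)=\rho^{-\max(n-T,0)}$. The generator of the queue length, applied to $\phi$, equals $(\lambda-\mu_h)\rho^{-K}$ at $N$, equals $-(\lambda-\mu_h)$ at $T$, and vanishes elsewhere.

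Up to the $N$th departure, the expected time in state $N$ is at least $N(1-1/\rho)/\mu_h$. The expected time in state $T$ is at most $L(N)/\mu_l$. Since $0<\phi\le1$, Dynkin's formula gives $L(N)\ge cN\rho^{-K}-C$. Altogether,

$$
c(T+K)\rho^{-K}-C\le1-s(K)\le C(T+K)\rho^{-K}.
$$

Thus $s(K)\le-1/2$ for $1\le K\le\log_\rho T-C$, and $s(K)\ge1/2$ for $K\ge\log_\rho T+C$. The slope bound completes the proof of i.

*A common estimate for ii and iii.* Assume $\mu_l\le\lambda<\mu_h$, and let

$$
\xi(z)=\frac2{1+\rho+\sqrt{(1+\rho)^2-4\rho z}}.
$$

This function solves $(1+\rho)\xi=1+\rho z\xi^2$. It is a probability generating function with radius of convergence greater than one and mean $b=\rho/(1-\rho)$.

The recursion for $P_i$ has characteristic roots $1/\xi$ and $\rho z\xi$. Hence

$$
P_i=A\xi^{-i}+(1-A)(\rho z\xi)^i,\qquad A=\frac{\xi(1-\rho z\xi)}{1-\rho z\xi^2}.
$$

On the closed unit disc, $|A|$ is bounded above and away from zero, and

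$$
\xi^K(P_K-z\omega P_{K-1})=A(1-z\omega\xi)+O(\rho^K).
$$

Define

$$
H=\frac{1-\omega}{A(1-z\omega\xi)}.
$$

On the circle $|z|=1-1/T$, both $|1-z|$ and $|1-z\omega\xi|$ are at least $1/T$. So $F_K=H\xi^K/(1-z)^2+O(T^4\rho^K)$ on that circle, for large $T$ and $K\ge\log^2T$. Cauchy's formula gives, uniformly in $K\ge\log^2T$,

$$
h(K)=T+K+\mu_hd\,[z^{T-1}]\frac{H\xi^K}{(1-z)^2}+o(1/T). \tag{7}
$$

Finally, $z\omega\xi$ is a probability generating function with a positive coefficient of $z$. In the closed disc it therefore equals one only at $z=1$.

*ii.* Here the zero of $1-z\omega\xi$ at $1$ is simple and is cancelled by $1-\omega$. So $H$ is analytic in a disc of radius greater than one. With $\delta=1-z$, the quadratic equations give

$$
\omega=1-a\delta+a^2(2+a)\delta^2+O(\delta^3),\qquad
\xi=1-b\delta+b^2(2+b)\delta^2+O(\delta^3).
$$

Consequently $A=1-b(1+b)\delta+O(\delta^2)$ and

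$$
1-z\omega\xi=(1+a+b)\,\delta\,\big[1-(a^2-ab+b^2+a+b)\delta+O(\delta^2)\big].
$$

Since $\mu_hd=(1+a+b)/(ab)$, we obtain

$$
\mu_hd\,H=\frac1b\big[1+(1+b)(2b-a)\delta+O(\delta^2)\big]. \tag{8}
$$

Fix $\epsilon\in(0,1)$, and first let $\log^2T\le K\le(1-\epsilon)T/b$. Choose $z_0>1$ close to one with $\xi(z_0)^{(1-\epsilon)/b}<z_0$, and move the Cauchy contour for (7) to $|z|=z_0$. The integral over this circle is exponentially small in $T$. The pole at $1$ contributes $(T-bK)H(1)-H'(1)$ to the coefficient. By (8), the terms in $K$ cancel:

$$
h(K)=T+K+\frac{T-bK+(1+b)(2b-a)}b+o(1)=\mu_hR_T+o(1).
$$

This holds uniformly in the stated range. By (2), all these thresholds are equilibria for $R=R_T+r$ when $T$ is large.

Next let $K\ge(1+\epsilon)T/b$. Use a circle of radius $z_0<1$ with $\xi(z_0)^{(1+\epsilon)/b}<z_0$. The coefficient in (7) is then exponentially small, so $h(K)=T+K+o(1)$. At most two such values lie in any unit interval.

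Since $1/b=\mu_h/\lambda-1$ and $\epsilon$ is arbitrary, both claims in ii follow.

*iii.* Put $y=\sqrt{1-z}$ and $B=(1-\xi)/(1-z)$, so that $B(1)=b$. Now

$$
\omega=\frac1{1+y},\qquad \mu_hd=\frac1b,\qquad H=\frac1{A(1+y)(\xi+By)}.
$$

The denominator of $H$ has no zero in the closed unit disc and tends to one as $z\to1$. Hence

$$
\Psi(z)=\frac{1-BH/b}{1-z}=\sum_{n\ge0}\psi_nz^n
$$

is analytic in a disc of radius greater than one, slit along $[1,\infty)$. Also $BH/b=1-(1+b)y+O(y^2)$, so $\Psi(z)\sim(1+b)(1-z)^{-1/2}$.

We use the transfer theorem of Flajolet and Odlyzko (1990): a function analytic in such a domain and asymptotic to $(1-z)^{-1/2}$ at $1$ has coefficients asymptotic to $(\pi n)^{-1/2}$. Thus $\psi_n\sim(1+b)/\sqrt{\pi n}$.

Let $S_K$ have generating function $\xi^K$, and put $\psi_n=0$ for $n<0$. Taking differences in (7),

$$
s(K)=P(S_K\ge T)+E[\psi_{T-1-S_K}]+o(1/T).
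$$

For $K\le T^{2/3}$, Chernoff's bound gives $P(S_K>T^{3/4})=o(1/T)$. Therefore

$$
s(K)\sim\frac1{(1-\rho)\sqrt{\pi T}}\qquad\text{uniformly for }\log^2T\le K\le T^{2/3}.
$$

This range is much longer than $\sqrt T$, which gives the lower bound on $\nu(T)$. Since $s$ is nondecreasing, the slope bound gives the matching upper bound for all $K\ge\log^2T$. The remaining indices number $o(\sqrt T)$.

*iv.* Now $\rho=1$, $\mu_hd=1/a$, and $P_i=\frac12[(1+y)^i+(1-y)^i]$, again with $y=\sqrt{1-z}$. Set

$$
\eta=1-z\omega,\qquad q=\frac{y-\eta}{y+\eta},\qquad
\ell_1=\log(1+y),\qquad \ell_2=\log(1+y)-\log(1-y),
$$

using principal branches. Then

$$
F_K=\frac{2(1-\omega)\,e^{-(K-1)\ell_1}}{y^4(y+\eta)\big(1-q\,e^{-(K-1)\ell_2}\big)}. \tag{9}
$$

We apply Cauchy's formula on the circle $z=e^{-\sigma/T}$, where $\sigma=1+\mathrm i\theta$ and $|\theta|<\pi T$. With $K=1+x\sqrt T$, it gives $h(K)=T+1+\sqrt T\,\Gamma_T(x)$, where

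$$
\Gamma_T(x)=x+\frac1{2\pi aT^{3/2}}\int_{-\pi T}^{\pi T}F_{1+x\sqrt T}(z)\,z\,e^{\sigma}\,d\theta. \tag{10}
$$

We need convergence of second derivatives, so we use (9) to define this integral for complex $x$.

On the contour, $|\arg y|\le\pi/4$ and $|y|\le\sqrt2$, and $|y|^2$ lies between two constant multiples of $|\sigma|/T$. Moreover, $|1-y|=|z|/|1+y|$ is bounded away from zero. Using $|1+y|\ge1+\operatorname{Re}y$ and $|1+y|^2-|1-y|^2=4\operatorname{Re}y$, we get

$$
\operatorname{Re}\ell_j\ge c|y|,\qquad|\ell_j|\le C|y|\qquad(j=1,2).
$$

There is therefore an open sector $D$ around the positive real axis in which $\operatorname{Re}(x\ell_j)\ge c|x||y|$.

Since $\omega$ and $z\omega$ are probability generating functions with finite means, we have $|1-\omega|+|\eta|\le C|y|^2$ and $\operatorname{Re}\eta\ge0$. Thus $|y+\eta|\ge|y|/\sqrt2$ and $|q|\le1+C|y|$.

Let $x$ range over a compact subset of $D$, on which the constants may now depend. For large $T$,

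$$
\big|q\,e^{-x\sqrt T\ell_2}\big|\le e^{-c\sqrt{|\sigma|}}\le e^{-c},
\qquad\text{and hence}\qquad
T^{-3/2}\big|F_{1+x\sqrt T}\big|\le C|\sigma|^{-3/2}.
$$

For fixed $\sigma$ we have $y\sqrt T\to\sqrt\sigma$, $\eta/y\to0$ and $(1-\omega)/y^2\to a$. Dominated convergence in (10) shows that $\Gamma_T(x)$ tends to

$$
\Gamma(x)=x+\frac1{2\pi\mathrm i}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}\frac{e^\sigma\,d\sigma}{\sigma^{3/2}\sinh(x\sqrt\sigma)}.
$$

For large $T$, the functions $\Gamma_T$ are analytic and uniformly bounded near each point of $D$. By Vitali's theorem, they converge locally uniformly together with all derivatives. They are real for real $x$, by conjugate symmetry.

Expand $1/\sinh(x\sqrt\sigma)=2\sum_{n=1,3,\dots}e^{-nx\sqrt\sigma}$. For $u>0$, the inverse Laplace transform of $\sigma^{-1}e^{-u\sqrt\sigma}$ at time one is $\operatorname{erfc}(u/2)$. Hence, for $x>0$,

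$$
\Gamma'(x)=1-2\sum_{n=1,3,5,\dots}n\operatorname{erfc}(nx/2).
$$

So $\Gamma'(x_*)=0$ and $\Gamma''(x_*)=\gamma>0$, and $\Gamma_T$ has a real critical point $x_T\to x_*$.

Write $K=1+x_T\sqrt T+uT^{1/4}$, and fix $Q>\kappa$. Taylor's formula gives, uniformly for $|u|\le Q$,

$$
h(K)=h_T+\tfrac12\gamma u^2+o(1),
$$

where $h_T$ does not depend on $K$. The set of $u$ for which $\gamma u^2/2$ lies in a given unit interval consists of at most two intervals. Their total length is at most $\sqrt{8/\gamma}=\kappa$, with equality for $[0,1]$. The largest contribution of the indices with $|u|\le Q$ is therefore $(\kappa+o(1))T^{1/4}$.

For $|u|>Q$ and large $T$, convexity gives $|s(K)|\ge\gamma QT^{-1/4}/4$. By the slope bound, these indices contribute at most $2+8T^{1/4}/(\gamma Q)$. Letting $T\to\infty$ and then $Q\to\infty$ proves iv. ∎

The cancellation in case ii has an intuitive explanation. When the marginal customer leaves, those present are exactly the customers who joined during her stay. If $\mu_l<\lambda<\mu_h$, the queue length is drawn towards $T$ from both sides. Provided that it gets there before she leaves, her stay lasts for about $T$ arrivals, whatever her initial position. Many thresholds then have almost the same marginal delay, and one reward supports them all.

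## 7 Comparison with Computational Results

Burnetas and Dimitrakopoulos (2017, Table 1) list the pure threshold equilibria for $\lambda=3$, $\mu_l=2$, $\mu_h=5$ and $T=23$. For $R=8.5$ they obtain $\{16,17\}$, $\{25\}$ and $\{36,37\}$. These are three blocks, the most that Theorem 1 allows for two speeds.

These rates fall under Theorem 2(ii), with $R_T=(23+3-2)/3=8$. Although the theorem is asymptotic, it points to rewards in $(8,8.2)$ as a source of long blocks. Of the five rewards in their table, only $R=8.15$ lies in this interval. It is also the only one with a block of more than two thresholds, namely $\{26,\dots,32\}$.

## 8 Conclusion and Extensions

For nondecreasing service rates, the marginal delay is convex between changes of speed. This gives the sharp bound of $2k-1$ blocks of pure threshold equilibria for $k$ speeds. For two fixed speeds and a fixed arrival rate, the largest number of such equilibria is unbounded in the switching level exactly when $\mu_l\le\lambda\le\mu_h$. It grows linearly inside this interval, and with exponents $1/2$ and $1/4$ at its two ends.

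Two extensions remain open. The first is the asymptotic count for more than two speeds, where the arrival rate may equal an intermediate speed and both boundary effects may occur. The second is a hysteretic policy, with different levels for switching up and down. The speed then depends on the history of the queue, and the comparisons in Lemma 1 would have to be replaced.
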